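# Momentum Cannot Replace Memory: Polynomial Lower Bounds for Federated and Streaming Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods speed up federated learning (FL) while storing and exchanging only a few vectors. Their cost still grows polynomially with the condition number $\kappa$, whereas a learner with room for a $d\times d$ matrix solves noiseless linear regression from $O(d)$ samples. Sharan, Sidford and Valiant conjectured that a polynomial gap is unavoidable. We prove such a gap for i.i.d. Gaussian data and polynomially large $\kappa$. Every learner with $d^{2-\delta}$ bits of memory, $0<\delta\le1$, needs $\Omega(d^{1+\delta/2}/\sqrt{\log d})$ samples. The best previous bound at inverse-polynomial accuracy was $\Omega(d\log d)$. Our result follows from a lower bound for arbitrary federated protocols: if $N$ workers each hold at most a small multiple of $d$ samples and send $C\ge d$ bits in total, then $NC=\Omega(d^2/\log d)$. The proof shows that limited communication hides the determinant of a random orthogonal matrix, while solving the regression problem reveals it.

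## 1 Introduction

In federated learning, workers fit a common model without pooling their data. FedAvg [1] does this with local gradient steps and periodic averaging. Yang, Bao, Yuan, Tran and Zomaya [2] proposed FedNAG, which adds Nesterov Accelerated Gradient (NAG) momentum at each worker. They sought to quantify the gain by comparing convergence upper bounds.

Upper bounds cannot tell us how large the gain could be. Consider noiseless linear regression with Gaussian features in dimension $d$. Stochastic gradient descent uses $\tilde O(d\kappa)$ samples, and an accelerated variant uses $\tilde O(d\sqrt\kappa)$ [3]. Gaussian elimination uses only $d$ samples, but stores a matrix. Could a better use of a few vectors remove the polynomial dependence on $\kappa$?

Sharan, Sidford and Valiant [4] conjectured that it cannot: with subquadratic memory, $d\cdot\mathrm{poly}(\kappa)$ samples should be necessary. On the federated side, Arjevani and Shamir [5] asked for multi-round lower bounds without structural assumptions on the algorithm. They also noted that their constructions do not apply to randomly partitioned data.

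We prove polynomial lower bounds in both settings. The data are i.i.d. Gaussian, the labels are exact, and computation is unrestricted. The argument has three steps:

1. We bound one derivative of very high order of the acceptance probability of any protocol.
2. We deduce that the protocol cannot find the determinant of an orthogonal matrix hidden in the data covariance.
3. We show that a regression algorithm would find this determinant.

We do not obtain the full conjecture of [4], nor the exponent $1/2$ of acceleration. Section 5 states what remains open.

## 2 Related Works

### 2.1 Memory in Machine Learning

Raz [6] proved a memory–sample tradeoff for parity learning. For regression with isotropic Gaussian features and accuracy $\varepsilon$, subquadratic memory forces $\Omega(d\log\log(1/\varepsilon))$ samples [4]. A recent preprint [7] improves this to $\Omega(d\log(1/\varepsilon))$, with exact labels. These bounds do not grow with $\kappa$.

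Dagan, Kur and Shamir [8] prove quadratic space bounds for one pass over a given system, without a supply of fresh samples. Marsden et al. [9] prove polynomial memory–query tradeoffs for nonsmooth convex functions.

**Table 1.** Samples for Gaussian regression with $\kappa=\Theta(d^2)$ and loss $O(d^{-2})$.

| Result | Memory | Samples |
|---|---|---|
| Direct solver | $\tilde O(d^2)$ bits | $O(d)$ |
| Accelerated method [3] | $O(d)$ numbers | $\tilde O(d^2)$ |
| Lower bound [7] | $o(d^2)$ bits | $\Omega(d\log d)$ |
| Theorem 4 | $d^{2-\delta}$ bits | $\tilde\Omega(d^{1+\delta/2})$ |

### 2.2 Communication in Federated Learning

The multi-round bounds of [5], and those of Lee et al. [10] for random partitions, restrict iterates to certain linear spans. Alistarh and Korhonen [11] allow arbitrary protocols, but their bound does not grow with $\kappa$. The bounds in [12], [13] count matrix–vector products. We take from Braverman et al. [12] the idea of reducing a smallest-eigenvalue problem to regression at $\kappa\approx d^2$.

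### 2.3 Analytic Tools

Barnes, Han and Özgür [14] bound first derivatives of transcript probabilities in terms of communication. Theorem 1 is a high-order statement in that spirit. Lemma 4 is a case of the matrix Bochner–Hecke identity of Herz [15]. Estimates of the kind in Lemma 2 are known for fermionic systems [16], [17]. We prove both lemmas below. We also use the moment argument of Aida and Stroock [18] and standard Gaussian decoupling.

## 3 System Model and Preliminaries

### 3.1 Overview

A sample is a pair $(a,y)$ with $a\sim\mathcal N(0,\Sigma)$ and $y=\langle a,w^*\rangle$. Both $\Sigma\succ0$ and $w^*\in\mathbb R^d$ are unknown, and samples are independent. The global loss is
$$F(w)=\tfrac12\mathbb E\,(y-\langle a,w\rangle)^2=\tfrac12(w-w^*)^\top\Sigma(w-w^*).$$

**Table 2.** Key notation.

| Symbol | Meaning |
|---|---|
| $N,\ b,\ C$ | workers, samples per worker, total bits sent |
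| $T,\ s,\ P$ | stream length, memory bits, passes |
| $\kappa$ | condition number of $\Sigma$ |
| $w^{\mathrm f}$ | output model |

### 3.2 Algorithms

A **protocol** has $N$ workers with $b$ samples each. They write at most $C$ bits on a public board. The board determines who speaks next, and each bit is a measurable function of the board and the speaker's data. The aggregator computes the output from the board. All parties may use unlimited shared randomness. This covers finite-precision FedAvg and FedNAG with any number of local steps.

A **streaming learner** makes $P$ passes over $T$ samples and keeps $s$ bits between consecutive samples. Its updates are arbitrary measurable functions, which may depend on time and on read-only randomness. Its output is computed from the final state and that randomness.

### 3.3 Preliminary Analysis

*Rectangles.* Fix the randomness of a protocol. There are at most $2^C$ transcripts. Each occurs exactly on a product set $\mathcal E_1\times\dots\times\mathcal E_N$ of worker inputs.

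*Tests.* A test is a protocol that accepts or rejects. For $M\in\mathbb R^{n\times n}$, let $p(M)$ be its acceptance probability when each sample is $M^\top z$ with $z\sim\mathcal N(0,I_n)$. The function $p$ is smooth on invertible matrices. We study it through Cayley's differential operator
$$\det(\partial)=\det\big(\partial/\partial M_{ij}\big)_{i,j\le n}.$$

*The hard family.* Let $U$ be Haar distributed on the orthogonal group $O(n)$. We have $\det(I+U)=\det U\cdot\det(I+U)$, so $I+U$ is singular when $\det U=-1$. In that case one coordinate of $(I+U)^\top z$ is a linear function of the others. When $\det U=1$, the matrix $I+U$ is almost surely invertible.

## 4 Lower-Bound Analysis

Put $H=1+\ln n$. Call a test **limited** if
$$b\le10^{-8}n,\qquad C\ge n,\qquad NC\le n^2/H.$$

### 4.1 Bounding $\det(\partial)p$

**Theorem 1.** For every limited test and every invertible $M$,
$$|\det M\cdot\det(\partial)p(M)|\le2^{-5n}\,n!.$$

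The proof is in Appendix A. It also shows that $\det(\partial)p=0$ when there are fewer than $n$ samples in total. A limited test may see nearly $n^2$ samples, yet this derivative stays small.

### 4.2 Bounding the Advantage of a Test

**Theorem 2.** Let $0<r<1$, and run a limited test on samples $(I+rU)^\top z$. Then
$$\big|\Pr(\text{accept}\mid\det U=1)-\Pr(\text{accept}\mid\det U=-1)\big|\le\frac{2^{1-5n}}{1-r}.$$

The proof is in Appendix B.

### 4.3 Bounding the Cost of Learning

**Theorem 3.** There are a constant $c>0$ and distributions $\mathcal D_d$ on covariance matrices with $\kappa\le5d^6$ such that the following holds for all large $d$. Suppose a protocol with $b\le10^{-9}d$ and $C\ge d$ solves either task below.

- **Task A.** For every $\Sigma$ with eigenvalues in $[c/d^2,1]$ and every $\|w^*\|\le1$, achieve $F(w^{\mathrm f})\le c/d^2$ with probability at least $1/10$.
- **Task B.** For independent $\Sigma\sim\mathcal D_d$ and $w^*\sim\mathcal N(0,I/d)$, achieve $\|w^{\mathrm f}-w^*\|\le1/2$ with probability at least $1/10$.

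Then
$$NC\ge\frac{c\,d^2}{\log d}.$$

The proof is in Appendix C. Two consequences concern FL directly.

① **Few workers.** Let a constant number of workers hold at least $2d$ samples in total. Uploading $2d$ samples with $O(\log d)$ bits per entry solves both tasks. Theorem 3 shows that no protocol beats this upload of raw data by more than a factor $O(\log^2d)$, even with i.i.d. data.

② **Local steps and momentum.** FedNAG uploads $2d$ numbers per worker per round. With $O(\log d)$ bits per number, Task A therefore takes $\Omega(d/(N^2\log^2d))$ rounds, whatever the step size, momentum coefficient and number of local steps. For constant $N$ this is $\tilde\Omega(\sqrt\kappa)$, the iteration count of ordinary NAG.

## 5 Comparison between Small and Large Memory

**Theorem 4.** For large $d$, every streaming learner with $s\ge d$ that solves Task A or Task B satisfies
$$P\,s\,(1+T/d)^2=\Omega\!\left(\frac{d^2}{\log d}\right).$$
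In particular, one pass with $s\le d^{2-\delta}$, for fixed $0<\delta\le1$, requires
$$T=\Omega\big(d^{1+\delta/2}/\sqrt{\log d}\big).$$

The proof is in Appendix D.

① **Near-linear sample size.** A one-pass learner with $\tilde O(d)$ samples needs $\tilde\Omega(d^2)$ bits, as much as a direct solver. By Task B, this holds even for constant accuracy and an isotropic random target.

② **The limit of momentum.** Suppose a one-pass method with $\tilde O(d)$ bits reaches loss $\varepsilon$ from $d\kappa^a\,\mathrm{polylog}(d\kappa/\varepsilon)$ samples. Task A forces $a\ge1/4$. Acceleration lowers the exponent from $1$ to $1/2$, and no further refinement can lower it to zero.

③ **What remains open.** We do not close the gap between $1/4$ and $1/2$. The conjecture of [4] also covers smaller $\kappa$ and memory up to a constant times $d^2$, where our bound gives no polynomial gap. Its target is uniform on the sphere, while ours is Gaussian.

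## 6 Conclusion

For ill-conditioned Gaussian regression, saving a polynomial factor in memory costs a polynomial factor in samples. The same argument limits every federated protocol whose workers hold small i.i.d. datasets. Momentum reduces the dependence on the condition number, but no method that keeps only a few vectors can make it logarithmic.

## Appendix A: Proof of Theorem 1

Lemma 1 controls high moments by second moments, and Lemma 2 controls the second moments we need. Lemma 3 combines them for one worker. The rectangle property then combines the workers.

### A.1 Bounding Moments of Alternating Forms

**Lemma 1.** Let $g_1,\dots,g_\ell$ be independent $\mathcal N(0,I_n)$ vectors. Let
$$X=\sum_{S\subseteq[\ell]}\omega_S\big((g_t)_{t\in S}\big),$$
where each $\omega_S$ is a real alternating multilinear form. For $\nu\ge2$,
$$\|X\|_\nu^2\le\|X\|_2^2\prod_{j=1}^{\ell}\Big(1+\frac{\nu-2}{j}\Big).$$

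*Proof.* We use induction on $\ell$. The case $\ell=0$ is trivial.

Let $\omega$ be an alternating $q$-form and $v$ a unit vector. Write $\omega(I)$ for its coefficients in an orthonormal basis starting with $v$. Then
$$\mathbb E\,\omega(g_1,\dots,g_q)^2=q!\sum_I\omega(I)^2,\qquad \mathbb E\,\omega(v,g_2,\dots,g_q)^2=(q-1)!\sum_{I\ni1}\omega(I)^2.$$
The second quantity is at most $1/q$ times the first.

View $X$ as an affine function of $g_t$ with values in $L^2$ of the other vectors, and let $L_t$ be its Lipschitz constant. Terms with different $S$ are orthogonal, so
$$L_t^2\le\sum_{S\ni t}\frac{\|\omega_S\|_2^2}{|S|},\qquad \sum_tL_t^2\le\|X\|_2^2.$$
Choose $t$ with $L_t^2\le\|X\|_2^2/\ell$. The function $h(g_t)=\mathbb E[X^2\mid g_t]^{1/2}$ is $L_t$-Lipschitz, and $\|h\|_2=\|X\|_2$.

The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(u^2)\le2\mathbb E\|\nabla u\|^2$, applied to $u=h^{\nu/2}$, gives
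$$\frac{d}{d\nu}\|h\|_\nu^2=\frac{2}{\nu^2}\|h\|_\nu^{2-\nu}\operatorname{Ent}(h^\nu)\le L_t^2.$$
Hence $\|h\|_\nu^2\le(1+(\nu-2)/\ell)\|X\|_2^2$. For fixed $g_t$, the variable $X$ has the same form in the other $\ell-1$ vectors. Applying the induction hypothesis conditionally on $g_t$ finishes the proof. ∎

### A.2 Bounding the Contribution of One Worker

Give the exterior algebra of $\mathbb R^{2n}$ its standard inner product, and let $c_k$ be the operator $\alpha\mapsto e_k\wedge\alpha$. These operators satisfy
$$c_kc_l+c_lc_k=0,\qquad c_kc_l^*+c_l^*c_k=\delta_{kl}.$$
For $J\subseteq[2n]$, let $c_J$ be the product of the $c_k$, $k\in J$, in increasing order.

**Lemma 2.** For unit vectors $\xi,\alpha$ and $q\ge1$,
$$\sum_{|J|=2q}\langle\xi,c_J\alpha\rangle^2\le\Big(\frac{en}{2q}\Big)^q.$$

*Proof.* Complexify the space. The $4n$ operators $c_k+c_k^*$ and $i(c_k^*-c_k)$ are anticommuting Hermitian unitaries. Call them $\gamma_1,\dots,\gamma_{4n}$.

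For real $x$, the operator $V=\prod_k(1+ix\,\gamma_k\otimes\gamma_k)$ has norm $(1+x^2)^{2n}$. The ordered products $\gamma_S$ satisfy $\gamma_S^*=(-1)^{|S|(|S|-1)/2}\gamma_S$. Therefore
$$\langle\xi\otimes\alpha,V(\alpha\otimes\xi)\rangle=\sum_S(ix)^{|S|}(-1)^{|S|(|S|-1)/2}\,|\langle\xi,\gamma_S\alpha\rangle|^2.$$
The coefficient is $x^{|S|}$ for even $|S|$ and is imaginary for odd $|S|$. Taking real parts with $x^2=q/(2n)$ gives
$$\sum_{|S|=2q}|\langle\xi,\gamma_S\alpha\rangle|^2\le(2en/q)^q.$$
Each $c_J$ with $|J|=2q$ is an average of $4^q$ distinct $\gamma_S$, up to factors of modulus one. Different sets $J$ use disjoint families of sets $S$. Jensen's inequality now gives the claim. ∎

For an $n\times n$ matrix $Y$, define $B(Y)=\sum_{i,j}Y_{ij}c_ic_{n+j}$. These operators commute with each other. Put $\lambda=2000/n$.

**Lemma 3.** Let $z_1,\dots,z_b$ be independent $\mathcal N(0,I_n)$ vectors, with $b\le10^{-8}n$, and let $Y_t=z_tz_t^\top-I$. For every event $\mathcal E$ and every $\nu\ge2$,
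$$\Big\|\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{t=1}^b\big(1+\lambda B(Y_t)\big)\Big]\Big\|_{\mathrm{op}}\le\Pr(\mathcal E)^{1-1/\nu}e^{\nu H}.$$

*Proof.* Fix unit vectors $\xi,\alpha$, and set $X=\langle\xi,\prod_t(1+\lambda B(Y_t))\alpha\rangle$. By Hölder's inequality, it suffices to show $\|X\|_\nu\le e^{\nu H}$.

Take independent copies $z_t'$ and put $u_t=(z_t+z_t')/\sqrt2$ and $v_t=(z_t-z_t')/\sqrt2$. These are independent standard Gaussian vectors, and $\mathbb E[2u_tv_t^\top\mid z_t]=Y_t$. Thus $X$ is a conditional expectation of
$$\tilde X=\Big\langle\xi,\prod_t\big(1+2\lambda B(u_tv_t^\top)\big)\alpha\Big\rangle.$$

Expand the product. The term indexed by a set $S$ of $q$ samples equals
$$\pm(2\lambda)^q\sum_{|I|=|J|=q}\det(u_{I,S})\det(v_{J,S})\,\langle\xi,c_Ic_{n+J}\alpha\rangle,$$
where $u$ and $v$ are the matrices with columns $u_t$ and $v_t$. The products of minors are mutually orthogonal and have second moment $q!^2$. By Lemma 2,
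$$\|\tilde X\|_2^2\le1+\sum_{q\ge1}\binom bq(2\lambda)^{2q}\,q!^2\Big(\frac{en}{2q}\Big)^q\le\sum_{q\ge0}(2e\lambda^2bn)^q\le2.$$

Lemma 1 applies to $\tilde X$ as a function of $u$ for fixed $v$, and as a function of $v$ for fixed $u$. Each application costs at most a factor $Q=e^{(\nu-2)H/2}$. Using Minkowski's inequality between the two applications,
$$\|\tilde X\|_\nu\le Q\|\tilde X\|_{L^\nu_v(L^2_u)}\le Q\|\tilde X\|_{L^2_u(L^\nu_v)}\le Q^2\|\tilde X\|_2\le e^{\nu H}.$$
Finally, $\|X\|_\nu\le\|\tilde X\|_\nu$. ∎

### A.3 Bounding the Derivative

By averaging, we may fix the randomness of the test. Fix $M$, and let $f((z_t)_t)$ be the indicator of acceptance on the samples $M^\top z_t$, $t\le Nb$. Define the symmetric multilinear form
$$\mathcal M(A_1,\dots,A_n)=\sum_{\pi,\pi'}\operatorname{sgn}(\pi)\operatorname{sgn}(\pi')\prod_k(A_k)_{\pi(k),\pi'(k)},$$
where $\pi,\pi'$ range over permutations of $[n]$. Then $\mathcal M(A,\dots,A)=n!\det A$, and $\mathcal M$ vanishes if a rank-one argument is repeated. We claim
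$$\det M\cdot\det(\partial)p(M)=\mathbb E\Big[f\sum_{t_1<\dots<t_n}\mathcal M(Y_{t_1},\dots,Y_{t_n})\Big].\tag{1}$$

Both sides integrate $f$ against fixed integrable kernels, so it suffices to check (1) for smooth compactly supported $f$. For a small matrix $W$,
$$p((I+W)M)=\mathbb E\,f\big((z_t+W^\top z_t)_t\big).$$
Apply $\det(\partial_W)$ at $W=0$. On the left, the chain rule gives the left side of (1).

On the right, $\partial_W$ acts as $\sum_tz_t\nabla_t^\top$, with all derivatives falling on $f$. Each summand has rank one, so only distinct indices $t_1,\dots,t_n$ survive in the determinant. Gaussian integration by parts in each of these variables replaces $z_t\nabla_t^\top$ by $Y_t$. This proves (1).

Now apply $\prod_t(1+\lambda B(Y_t))$ to the unit element of the exterior algebra. Its top-degree coefficient is, up to sign, $\lambda^n$ times the sum in (1). For a transcript $\Pi$ with rectangle $\prod_i\mathcal E_i$, the expectation of this operator times $\mathbf 1_\Pi$ factors over the workers. Lemma 3 and Hölder's inequality give
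$$|\det M\cdot\det(\partial)p(M)|\le\lambda^{-n}e^{N\nu H}\sum_\Pi\Pr(\Pi)^{1-1/\nu}\le\lambda^{-n}e^{N\nu H}\,2^{C/\nu}.$$
Take $\nu=2C/n\ge2$. Since $NCH\le n^2$, the bound is at most
$$(e^3n/2000)^n\le(e^4/2000)^n\,n!\le2^{-5n}n!.\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $K$ be the upper-left $n\times n$ block of a Haar matrix in $O(n+2)$. Then $\|K\|_{\mathrm{op}}\le1$, and the law of $K$ is invariant under left and right orthogonal multiplication.

**Lemma 4.** If $\varphi$ is smooth near the unit ball of the operator norm, then
$$\mathbb E[\varphi(U)\det U]=\frac1{n!}\,\mathbb E[\det(\partial)\varphi(K)].$$

*Proof.* After multiplying by a cutoff, we may assume that $\varphi$ is smooth everywhere and compactly supported. For invertible $A$, set
$$\Phi(A)=\frac{\mathbb E[\varphi(UA)\det U]}{\det A},\qquad \Psi(A)=\frac{\mathbb E[(\det(\partial)\varphi)(KA)]}{n!}.$$
Both functions are continuous and depend only on $A^\top A$.

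Let $G$ and $G'$ be standard Gaussian matrices of sizes $n\times n$ and $(n+2)\times n$. Put $R=(G^\top G)^{1/2}$ and $R'=(G'^\top G')^{1/2}$. By polar decomposition, $G$ has the law of $UR$ and also the law of $KR'$, with independent factors in each case.

Gaussian integration by parts gives
$$\mathbb E[\varphi(GA)\det G]=\det A\cdot\mathbb E[(\det(\partial)\varphi)(GA)]=n!\det A\cdot\mathbb E\,\Psi(R'A).$$
The Wishart law of $R'^2$ has density $\det(\cdot)/n!$ with respect to that of $R^2$. So the same expectation also equals
$$\det A\cdot\mathbb E[(\det R)^2\,\Phi(RA)]=n!\det A\cdot\mathbb E\,\Phi(R'A).$$
Thus $\Phi-\Psi$ has mean zero under every nondegenerate Wishart law with $n+2$ degrees of freedom. Uniqueness of Laplace transforms and continuity give $\Phi=\Psi$. Evaluate at $A=I$. ∎

Apply Lemma 4 to $\varphi(W)=p(I+rW)$. The advantage in Theorem 2 equals $2|\mathbb E[\varphi(U)\det U]|$. By Theorem 1, it is at most
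$$2^{1-5n}\,\mathbb E\frac1{|\det(I+rK)|}.$$

For $x$ uniform on the unit sphere, the volume formula for an ellipsoid gives $1/|\det M|=\mathbb E_x\|Mx\|^{-n}$. Given $x$, we can write $rKx=tv$, where $0\le t\le r$ and $v$ is an independent uniform unit vector. The Poisson kernel integrates to one, so
$$\mathbb E_v\|x+tv\|^{-n}=\mathbb E_v\|tx+v\|^{-n}=\frac1{1-t^2}\le\frac1{1-r}.\qquad∎$$

## Appendix C: Proof of Theorem 3

We first write the hard family as a regression problem. We then show that a protocol designed for exact labels tolerates exponentially small noise. Finally, we turn each learner into a test.

### C.1 The Regression Instance

Let $\Gamma=(I+U)^\top(I+U)$, with pseudoinverse $\Gamma^+$.

**Lemma 5.** There is a constant $A\ge1$ such that the following event $\mathcal G$ has probability at least $0.99$, given either value of $\det U$:

- $\|\Gamma^+\|_{\mathrm{op}}\le An^2$ and $(\Gamma^+)_{nn}\le An$.
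- If $\det U=1$, then $\Gamma$ is invertible.
- If $\det U=-1$, then $\ker\Gamma$ is spanned by a unit vector $v$ with $v_n^2\ge1/(An)$.

*Proof.* We use a consequence of Weyl's formula [19, Ch. 3]. On each component of $O(n)$, the eigenvalues $\pm1$ forced by the determinant and the parity of $n$ are almost surely simple. The remaining eigenvalues are pairs $e^{\pm i\theta}$, and the angles $\theta\in(0,\pi)$ have intensity at most $n/\pi$.

Each pair gives $\Gamma$ the double eigenvalue $2+2\cos\theta\ge4(\pi-\theta)^2/\pi^2$. With probability at least $1-t/\pi$, no angle is within $t/n$ of $\pi$. The angles farther away contribute $O(n^2/t)$ to $\operatorname{tr}\Gamma^+$ in expectation. Hence $\operatorname{tr}\Gamma^+=O(n^2)$ with any prescribed constant probability below one.

By conjugation invariance, $(\Gamma^+)_{nn}$ has mean $\operatorname{tr}\Gamma^+/n$ given the spectrum, and $v$ is uniform on the sphere up to sign. Markov's inequality and the bound $\Pr(|v_n|\le t/\sqrt n)=O(t)$ finish the proof. ∎

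Take $r=1-2^{-4n}$ and $\eta=(1-r)/\sqrt r$. After division by $\sqrt r$, the samples of Theorem 2 have covariance $\Gamma+\eta^2I$. Write such a sample as $(a,y)\in\mathbb R^{n-1}\times\mathbb R$, and let $\Sigma$ be the covariance of $a$. On $\mathcal G$ there are two cases.

**Case $\det U=1$.** The conditional variance of $y$ is
$$\operatorname{Var}(y\mid a)=\frac1{((\Gamma+\eta^2I)^{-1})_{nn}}\ge\frac1{An}.\tag{2}$$

**Case $\det U=-1$.** Take $x\in\mathbb R^n$ with $x_n=0$, and write $x=x'+tv$ with $x'\perp v$. Put $\|x\|_\Gamma^2=x^\top\Gamma x$. Then $\|x'\|\le\sqrt A\,n\|x\|_\Gamma$, and by Cauchy–Schwarz,
$$|t|=\frac{|x_n'|}{|v_n|}\le\frac{\sqrt{(\Gamma^+)_{nn}}}{|v_n|}\|x\|_\Gamma\le An\|x\|_\Gamma.$$
It follows that
$$(2An)^{-2}I\preceq\Sigma\preceq5I.\tag{3}$$

Let $w_0=-(v_1,\dots,v_{n-1})/v_n$, so that $1+\|w_0\|^2\le An$. Since $\Gamma v=0$, the regression vector of $y$ on $a$ is $w_1=\Sigma^{-1}(\Sigma-\eta^2I)w_0$. Its residual variance is at most that of $w_0$, which is $\eta^2(1+\|w_0\|^2)$. Thus
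$$y=\langle a,w_1\rangle+\sigma_1\zeta,\qquad\|w_1\|\le\sqrt{An},\qquad\sigma_1\le\eta\sqrt{An},\tag{4}$$
where $\zeta$ is standard Gaussian and independent of $a$.

### C.2 Removing the Label Noise

**Lemma 6.** Consider a test with $N\le m$, $b\le m/2$ and $C\le m^2/8$. Give it samples $(z,\langle z,\theta\rangle+\sigma\zeta)$, with $z\sim\mathcal N(0,I_m)$ and $\zeta\sim\mathcal N(0,1)$ independent. Suppose the common vector $\theta$ is independent of the test's randomness, lies in the ball of radius $m$, and has density at most $2^{O(m\log m)}$. Then, uniformly over $\sigma\le2^{-3m}$, the acceptance probability is within $o(1)$ of its value at $\sigma=0$.

*Proof.* Fix the randomness and add the noise one worker at a time. Consider one such step, and let $Z\in\mathbb R^{b\times m}$ hold that worker's features.

For a transcript $\Pi$, let $f_\Pi(Z,y)$ indicate this worker's side of the rectangle. Let $h_\Pi(\theta)$ be the density of $\theta$ times the conditional probability of all other sides. For a finite signed measure $\mu$ on $\mathbb R^b$, define
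$$J(\mu)=\sum_{\Pi\text{ accepting}}\iint h_\Pi(\theta)\,\mathbb E_Zf_\Pi(Z,Z\theta+x)\,d\theta\,d\mu(x).$$
For a point mass, $J$ is a probability. Hence $|J(\mu)|\le\|\mu\|$, the total variation norm.

Write products of measures for convolutions, and $1$ for the point mass at zero. We must bound $J(1-G)$, where $G=\mathcal N(0,\sigma^2I_b)$. Let $V$ be uniform on $[-2^{-m},2^{-m}]^b$. Then
$$1-G=(1-G)V\sum_{j<m}(1-V)^j+(1-G)(1-V)^m.$$
Since $\|(1-G)V\|\le b\sigma2^m$, the first term contributes at most $m2^{-m}$.

The second term contributes at most $2\sum_\Pi\mathbb E_Z\|\psi_{\Pi,Z}\|_1$. Here $\psi_{\Pi,Z}$ is the density of the image of $h_\Pi(\theta)\,d\theta$ under $Z$, convolved with $(1-V)^m$. Its Fourier transform is
$$(1-\hat V(\xi))^m\,\hat h_\Pi(Z^\top\xi).$$
We have $|1-\hat V(\xi)|\le\min(2,4^{-m}\|\xi\|^2)$. The vector $Z^\top\xi$ has density at most $\|\xi\|^{-m}$, and $\|h_\Pi\|_2^2\le2^{O(m\log m)}$. Plancherel's theorem, used in both $\mathbb R^b$ and $\mathbb R^m$, gives
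$$\mathbb E_Z\|\psi_{\Pi,Z}\|_2^2\le2^{O(m\log m)}\int_{\mathbb R^b}\frac{\min(2,4^{-m}\|\xi\|^2)^{2m}}{\|\xi\|^m}\,d\xi\le2^{-m(m-b)+O(m\log m)}.$$

The support of $\psi_{\Pi,Z}$ lies in a box with side lengths $2(m\|z_t\|+1)$, whose expected volume is $2^{O(m\log m)}$. By Cauchy–Schwarz,
$$\mathbb E_Z\|\psi_{\Pi,Z}\|_1\le2^{-m^2/4+O(m\log m)}.$$
Summing over at most $2^{m^2/8}$ transcripts and $m$ workers proves the lemma. ∎

### C.3 From Learning to Testing

Suppose a protocol solves one of the tasks with $NC<c\,d^2/\log d$. We build a test that accepts with probability at most $0.03$ when $\det U=1$, and at least $0.09$ when $\det U=-1$. For small $c$ the test is limited. This contradicts Theorem 2, which bounds its advantage by $2^{1-n}$.

Both tests first draw a shared vector $\beta\sim\mathcal N(0,I_{n-1}/d)$ and replace each label by
$$\tilde y=y/L+\langle a,\beta\rangle,$$
for a number $L\ge\sqrt{An}$ chosen below. They make no further use of $\beta$.

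Fix $U\in\mathcal G$ with $\det U=-1$. Apply Lemma 6 to the rest of the test, with
$$m=n-1,\qquad z=\Sigma^{-1/2}a,\qquad\theta=\Sigma^{1/2}(\beta+w_1/L),\qquad\sigma=\sigma_1/L.$$
By (3) and (4), its hypotheses hold after conditioning on $\|\theta\|\le m$, an event of probability $1-o(1)$. In this case we may therefore treat the labels as exactly $\langle a,\beta+w_1/L\rangle$, at a cost of $o(1)$.

**Task A.** Take $n=d+1$ and $L=2\sqrt{An}$. Run the protocol on the samples $(a/\sqrt5,\ \tilde y/(2\sqrt5))$, and let $\hat w$ be twice its output. One additional worker takes a fresh sample and accepts if
$$|\tilde y-\langle a,\hat w\rangle|\le\frac1{200An}.$$

Suppose $\det U=1$ and $\mathcal G$ holds. By (2), the residual is conditionally Gaussian with standard deviation at least $1/(2An)$, so it passes with probability at most $0.01$. Including the failure of $\mathcal G$, the acceptance probability is at most $0.02$.

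Suppose $\det U=-1$ and $\mathcal G$ holds. With probability $1-o(1)$ we have $\|\beta+w_1/L\|\le2$. By (3), the rescaled instance then belongs to Task A if $c$ is small. When the protocol succeeds, the mean squared residual is at most $40c/d^2$. For small $c$, Markov's inequality shows that it passes with probability at least $0.99$. The acceptance probability is at least $0.99^2\cdot0.1-o(1)>0.09$.

**Task B.** Take $n=\lfloor d/2\rfloor+1$, $L=100\sqrt{And}$ and $\rho=d^{-3}$. Define $\mathcal D_d$ as the law of $\operatorname{diag}(\Sigma,\rho^2I_{d-n+1})$, given $\mathcal G$ and $\det U=-1$. By (3), its condition number is at most $5d^6$ for large $d$.

Draw a shared vector $\beta'\sim\mathcal N(0,I_{d-n+1}/d)$. For each sample, draw an independent $g\sim\mathcal N(0,I_{d-n+1})$. Run the protocol on features $(a,\rho g)$ and labels $\tilde y+\rho\langle g,\beta'\rangle$. Accept if the second block of the output is within $1/2$ of $\beta'$.

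Suppose $\det U=-1$ and $\mathcal G$ holds. Given $U$, the target $(\beta+w_1/L,\beta')$ has total variation distance at most $\sqrt d\,\|w_1\|/(2L)\le0.005$ from $\mathcal N(0,I/d)$. The acceptance probability is therefore at least $0.99\,(0.1-0.005)-o(1)>0.09$.

Suppose $\det U=1$ and $\mathcal G$ holds. By (2), each label contains independent Gaussian noise of variance at least $1/(AnL^2)=\Omega(d^{-3})$. There are at most $d^2$ samples. Deleting $\rho\langle g,\beta'\rangle$ from all labels changes the joint law of the data and $\beta'$ by Kullback–Leibler divergence
$$O(d^2\cdot\rho^2\cdot d^3)=O(1/d).$$
After the deletion, the output is independent of $\beta'$. A centered ball has the largest Gaussian measure among balls of its radius, so the test then accepts with probability at most $\Pr(\|\beta'\|\le1/2)$. This is $o(1)$, because $\|\beta'\|^2$ concentrates at $1/2$. By Pinsker's inequality, the overall acceptance probability is at most $0.01+o(1)$. ∎

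## Appendix D: Proof of Theorem 4

Split the stream into $N=\lceil T/b\rceil$ consecutive blocks of at most $b=\lfloor10^{-9}d\rfloor$ samples, and give each block to one worker. In each pass, the workers run the learner in turn, and each writes the resulting $s$-bit state on the board.

This protocol has the same output as the learner, with $C=PNs\ge d$ and $N=O(1+T/d)$. Theorem 3 gives $PN^2s\ge c\,d^2/\log d$, which is the claim. ∎
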